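# Parametric concentration of reweighted unbalanced minibatch plans for most costs; applications to gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The rows of a minibatch transport plan are strongly dependent, so it is not clear that one batch of size $m$ is worth $m$ samples. We prove that it is for Kullback–Leibler unbalanced transport with a bounded cost, provided a fixed, arbitrarily small fraction of the samples receive random weights. For a bounded test function $\varphi$ and most costs $c+t\varphi$, the integral of $\varphi$ against the plan has sub-Gaussian deviations of order $m^{-1/2}$ around its mean. This holds for all distributions, in every dimension, with or without entropic regularization. Balanced transport with the same weights can fluctuate at order $m^{-1/4}$ for almost every $t$. For gradients of smooth bounded costs on features with Gaussian noise, the unbalanced bound holds at every parameter. For uniform weights, smooth costs and densities bounded above and below on bounded convex sets, we obtain the same rate up to logarithms, in $L^1$ and on average over the two batch sizes.

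## 1. Introduction

Many learning algorithms compare two distributions by solving optimal transport (OT) problems between minibatches. What they use is the optimal plan, since it determines which labels are transferred and which gradient is backpropagated. The quantity of interest is therefore a linear statistic $\sum_{ij}\Pi_{ij}\varphi(X_i,Y_j)$ of a random optimal plan $\Pi$.

**Robustness to minibatch sampling.** Fatras, Séjourné, Courty and Flamary (2021) proposed unbalanced OT (UOT) at the minibatch level, arguing that relaxed marginals are less sensitive to sampling. Their domain adaptation method uses a single batch per step. However, their deviation bound for plans decays only with the number of batches, and it has the same form for OT and UOT.

Concentration within one batch is harder to prove. The optimal value has bounded differences, but without regularization one new sample can rearrange the whole plan. Comparison with the population plan does not help, because it brings back the curse of dimension.

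**Contributions and outline.** We show that relaxing the marginals improves the worst-case exponent of these fluctuations. Section 2 reviews earlier work. Section 3 shows that balanced plans can fluctuate at order $m^{-1/4}$ along a whole interval of bounded costs. Section 4 gives three results for Kullback–Leibler UOT:

1. With a bounded cost and one random weight in every $\ell$ samples, the plan has sub-Gaussian deviations of order $m^{-1/2}$ for most costs, whatever the data (Theorem 3).
2. With the same weights, a smooth bounded cost and Gaussian feature noise, this holds for gradients at every parameter (Theorem 4).
3. With uniform weights, a smooth cost and regular densities, the rate holds in $L^1$ up to logarithms, on average over batch sizes and, except for gradients, over costs (Theorem 5).

All deviations are measured from the averaged minibatch plan, which is the object that stochastic training samples from. We do not estimate its distance to the population plan.

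**Notations.** The samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_m$ are independent and take values in measurable spaces. Unless stated otherwise, they need not be identically distributed. We write $|a|$ for the total mass of a nonnegative vector or matrix, and $\Pi(\varphi)=\sum_{ij}\Pi_{ij}\varphi(X_i,Y_j)$. Optimal plans are selected measurably but otherwise arbitrarily.

## 2. Related work and background

**Unbalanced optimal transport.** Let $a,b$ be weights, $C$ a cost matrix, $\tau>0$ and $\varepsilon\ge0$. Following Liero et al. (2018) and Chizat et al. (2018), define
$$
\mathrm{OT}^{\tau,\varepsilon}(a,b,C)=\min_{\Pi\ge0}\ \langle C,\Pi\rangle+\varepsilon\,\mathrm{KL}(\Pi|a\otimes b)+\tau\,\mathrm{KL}(\Pi\mathbf 1|a)+\tau\,\mathrm{KL}(\Pi^\top\mathbf 1|b).
$$
We put $\rho=\tau+\varepsilon$ and remove the terms that do not involve $\Pi$:
$$
G(a,b,C)=\mathrm{OT}^{\tau,\varepsilon}(a,b,C)-\tau|a|-\tau|b|-\varepsilon|a||b|.
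$$

**Statistics of transport plans.** Parametric rates are known at fixed $\varepsilon>0$, with constants that depend on $\varepsilon$. See Rigollet and Stromme (2025) for OT and Andrade, Peyré and Poon (2026) for UOT. Without regularization, del Barrio and Loubes (2019) proved a central limit theorem for the *value* in every dimension. For plans and potentials, the parametric results we know of require a discrete marginal, low dimension or smoothed estimators (del Barrio et al., 2025; González-Sanz et al., 2026; Kono, 2026). Boïté, Delon and Nadjahi (2026) study the bias of the averaged minibatch plan. Random weights also appear in an exact formula of Xu (2026) for the expected matching cost.

**Borrowed tools.** Passing from a concave value to its derivative at most parameters is classical in spin glasses (Ghirlanda and Guerra, 1998). Combined with bounded differences, it gives the rate $m^{-1/4}$. To go further we use the infimum convolution method of Maurey (1991), whose link with Poincaré inequalities is due to Bobkov, Gentil and Ledoux (2001). Theorem 5 applies the inequality of Brascamp and Lieb (1976) to a transport potential, as Delalande and Mérigot (2023) did. The new ingredients are a four-point inequality for UOT (Lemma 2) and a bound on martingale increments by curvature (Lemma 4).

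## 3. Balanced plans and sensitivity to sampling

Some costs have to be excluded from any concentration result. For instance, if $c=0$ and $\varepsilon=0$, the optimal plan is far from unique. We therefore consider a line of costs $c_t=c+t\varphi$ and ask about most values of $t$. The statistic $\Pi_t(\varphi)$ is then the gradient of the loss in $t$. We compare OT and UOT under the following weights.

**Definition 1 (Reweighted minibatch).** Let $\ell\ge2$ divide $m$, and split each batch into blocks of $\ell$ indices. In each block, one uniformly chosen index gets weight $r^2/m$, with $r$ uniform on $[0,1]$. The other indices get weight $1/m$. All choices are independent of each other and of the data.

The total masses lie in $[1-1/\ell,1]$. Our first result shows that hard marginals can amplify sampling noise along the whole line of costs.

**Theorem 1 (Slow fluctuations of balanced plans).** There is a universal $a_0>0$ with the following property. For every large $m$, there are finitely supported laws $\alpha,\beta$ and costs $c_t=c+t\varphi$, with $|\varphi|\le1$ and $0\le c_t\le3$ for $t\in[0,1]$, such that the unregularized balanced plan between i.i.d. batches satisfies
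$$
\inf_{y\in\mathbb R}\ \mathbb P\big(|\Pi_t(\varphi)-y|\ge a_0\,m^{-1/4}\big)\ge\tfrac12
$$
for all but finitely many $t\in[0,1]$. This holds for uniform weights and for the weights of Definition 1 normalized to mass one. It also holds when the marginal constraints are replaced by total variation penalties with $\tau\ge3$.

For balanced OT with uniform weights, the exponent $1/4$ is sharp (Section B.3).

## 4. Concentration of unbalanced minibatch plans

### 4.1. An exponential inequality for the loss

In Sections 4.1–4.3, the weights are those of Definition 1, and $G(c)$ denotes the random value $G(a,b,(c(X_i,Y_j))_{ij})$. For $M\ge0$, set
$$
K=3600\,\ell\,\rho\,e^{M/\rho}.
$$

**Theorem 2 (Increments of the loss).** Let $c,c_+,c_-$ be bounded measurable costs with $0\le c\le M$ and $c_++c_-\le2c+\Delta$, where $\Delta\ge0$. Then
$$
\mathbb E\,e^{\frac mK(G(c_+)-G(c))}\ \cdot\ \mathbb E\,e^{\frac mK(G(c_-)-G(c))}\le e^{m\Delta/K}.\tag{1}
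$$

Applying Jensen's inequality to the second factor gives
$$
\log\mathbb E\,e^{\frac mK(G(c_+)-G(c))}\le\frac mK\big(\mathbb EG(c)-\mathbb EG(c_-)+\Delta\big).\tag{2}
$$
Thus a random increment of the loss exceeds the preceding expected increment by at most $\Delta+O(1/m)$, with exponential tails. Bounded differences would give an error of order $m^{-1/2}$.

### 4.2. Deviation bounds for plans

**Theorem 3 (Single-batch deviation bound).** Let $0\le c\le M$, $|\varphi|\le1$ and $\eta\in(0,1)$. Let $\Pi_t$ be an optimal UOT plan for $c+t\varphi$. There is a deterministic set $B\subset[0,\rho]$, of Lebesgue measure at most $\eta\rho$, with the following property. For every $t\in[0,\rho]\setminus B$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
|\Pi_t(\varphi)-\mathbb E\,\Pi_t(\varphi)|\le A\sqrt{\frac{\ell\,e^{M/\rho}\log(2/\delta)}{\eta\,m}}.
$$
Here $A$ is universal. The set $B$ may depend on $m$, $\varphi$ and the other data of the problem.

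The bound uses no density, connectedness or dimension assumption, and it includes $\varepsilon=0$. In particular it applies to the instances of Theorem 1. There, replacing the total variation penalty by the Kullback–Leibler penalty improves the rate from $m^{-1/4}$ to $m^{-1/2}$ for most $t$.

The exponent $1/2$ is optimal. Take $c=0$, fair bits $X_i$ and $\varphi(x,y)=x$. Then $\Pi_t(\varphi)$ is a smooth nondegenerate function of the weighted counts.

### 4.3. Gradients and optimization

When the features are noisy, gradients need no exceptional set. Let $(U_i,v_i)$ and $(U'_j,v'_j)$ be independent random elements of $\mathbb R^d\times\mathbb R^d$, with arbitrary laws and $\|v_i\|,\|v_j'\|\le1$. Let $Z_i,Z_j'$ be independent standard Gaussian vectors, let $\sigma>0$, and define
$$
(c_t)_{ij}=c\big(U_i+\sigma Z_i+tv_i,\ U_j'+\sigma Z_j'+tv_j'\big).
$$
Let $\Pi$ be optimal at $t=0$, and set $S=\langle\Pi,\partial_tc_t|_{t=0}\rangle$. If $U_i$ is the output of a network and $v_i$ its derivative along a direction in parameter space, then $S$ is the minibatch gradient in that direction.

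**Theorem 4 (Sub-Gaussian gradients).** Suppose that $c\in C^2(\mathbb R^{2d})$, $0\le c\le M$ and $\|D^2c\|_{\rm op}\le L$. Put $\Gamma=2L+2K/\sigma^2$. Then $\psi(t)=\mathbb EG(c_t)$ has a $\Gamma$-Lipschitz derivative, $\mathbb ES=\psi'(0)$, and
$$
\log\mathbb E\,e^{\lambda(S-\mathbb ES)}\le\frac{3\Gamma K\lambda^2}{m}\qquad(\lambda\in\mathbb R).
$$

Both the smoothness constant and the noise constant are free of $d$ and $m$, and they stay bounded as $\varepsilon\to0$.

Now draw $k$ batches independently from datasets of $n$ i.i.d. samples, each batch without replacement and with fresh weights and noise. Given the data, the mean gradient is a U-statistic. The variance bound of Hoeffding (1948) and the law of total variance show that the averaged gradient has variance at most
$$
\frac{6\Gamma K}{m}\Big(\frac1{\lfloor n/m\rfloor}+\frac1k\Big)\le 12\,\Gamma K\Big(\frac1n+\frac1{km}\Big).
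$$

### 4.4. Uniform weights

For regular data, a different argument handles the usual estimator at most pairs of batch sizes. Let $S_{m,m'}(t)=\Pi_t(\varphi)$, where $\Pi_t$ is optimal for $c+t\varphi$ between $m$ i.i.d. samples of $\alpha$ and $m'$ i.i.d. samples of $\beta$, with weights $1/m$ and $1/m'$. Write $\operatorname{Av}$ for the average over $N<m,m'\le2N$.

**Theorem 5 (Uniform weights).** Let $\alpha,\beta$ have densities bounded between positive constants on bounded convex open sets $\Omega,\Omega'\subset\mathbb R^d$, and zero elsewhere. Let $N\ge2$, $\varepsilon\in[0,1]$ and $c,\varphi\in C^2(\mathbb R^{2d})$.

(a) For a constant $C$ independent of $N$ and $\varepsilon$,
$$
\operatorname{Av}\int_0^1\mathbb E\,|S_{m,m'}(t)-\mathbb ES_{m,m'}(t)|\,dt\le\frac{C(\log N)^{3/2}}{\sqrt N}.
$$

(b) Suppose moreover that the density of $\alpha$ is $C^2$ on $\Omega$, and that $\varphi=v(x)\cdot\nabla_xc$ with $v\in C_c^\infty(\Omega;\mathbb R^d)$. Then the same bound holds at $t=0$, without integration in $t$.

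## 5. Conclusion

For reweighted minibatches and most bounded costs, the Kullback–Leibler relaxation makes one batch as accurate as $m$ independent draws, up to constants. Balanced transport has no such guarantee. Two questions remain open here. We do not obtain the parametric rate for uniform weights with exactly equal batch sizes, and we do not know whether the factor $e^{M/\rho}$ is necessary.

---

# Supplementary material

**Outline.** Section A proves the deterministic properties of UOT. Section B proves Theorems 1–5 in order.

## A. Basic properties of unbalanced transport

Expanding the divergences gives
$$
G(a,b,C)=\min_{\Pi\ge0}\ \sum_{ij}\big(C_{ij}-\rho\log(a_ib_j)\big)\Pi_{ij}+\mathcal E(\Pi),\tag{3}
$$
where $\mathcal E(\Pi)=\varepsilon\,e(\Pi)+\tau\,e(\Pi\mathbf1)+\tau\,e(\Pi^\top\mathbf1)$ and $e(z)=\sum_k(z_k\log z_k-z_k)$. So $G$ is nondecreasing in $C$ and jointly concave in $(\log a,\log b,C)$. It is continuous as weights or $\varepsilon$ tend to zero. Inequalities between values may therefore be proved for positive weights and $\varepsilon>0$.

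**Lemma 1 (Masses and monotonicity).** Let $\Pi$ be optimal.

(i) We have $G=-(2\tau+\varepsilon)|\Pi|$. If $C\ge0$ and $|a|,|b|\le1$, then $|\Pi|\le1$.

(ii) Adding a constant $k$ to $C$ multiplies the optimal plans by $e^{-k/(2\tau+\varepsilon)}$. Multiplying $a$ or $b$ by $\lambda$ amounts to taking $k=-\rho\log\lambda$.

(iii) Let $\varepsilon>0$ and $a,b>0$, and put $P_i=(\Pi\mathbf1)_i/a_i$. Then $G$ is smooth, $\partial_{a_i}G=-\rho P_i$, and $P_i$ is nonincreasing in every $a_k$. If $0\le C\le M$ and $|a|,|b|\in[\frac14,1]$, then $P_i\le\Lambda:=4e^{M/\rho}$. The same statements hold for columns.

*Proof.* We have $\mathcal E(\lambda\Pi)=\lambda\mathcal E(\Pi)+(2\tau+\varepsilon)|\Pi|\lambda\log\lambda$. This proves (ii), and stationarity at $\lambda=1$ gives the identity in (i). If $C\ge0$, then $\mathrm{OT}^{\tau,\varepsilon}\ge0$, which gives the mass bound.

In (iii), the minimizer is interior and the objective has a positive definite Hessian. Hence $G$ is smooth, and (3) gives its derivative. With $Q_j=(\Pi^\top\mathbf 1)_j/b_j$, the optimality conditions yield
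$$
P_i^{\rho/\varepsilon}=\sum_jb_je^{-C_{ij}/\varepsilon}Q_j^{-\tau/\varepsilon},\qquad Q_j^{\rho/\varepsilon}=\sum_ia_ie^{-C_{ij}/\varepsilon}P_i^{-\tau/\varepsilon}.
$$
The first equation implies $P_i\le e^{M/\rho}P_k$ for all $k$, so $P_i\le e^{M/\rho}|\Pi|/|a|\le\Lambda$. The composed map $P\mapsto Q\mapsto P$ preserves order, contracts $\log P$ in the supremum norm, and is nonincreasing in $a$. Its fixed point is therefore nonincreasing in $a$. ∎

**Lemma 2 (Four-point inequality).** Let $a,a',b,b'$ have masses in $[\frac12,1]$, and set $H^2=\|\sqrt a-\sqrt{a'}\|^2+\|\sqrt b-\sqrt{b'}\|^2$. If $0\le C\le M$ and $C_++C_-\le2C+\Delta$ with $\Delta\ge0$, then
$$
G(a,b,C_+)+G(a',b',C_-)\le G(a,b,C)+G(a',b',C)+3\rho\Lambda H^2+\Delta.
$$

*Proof.* Assume that $\varepsilon$ and all weights are positive. Let $\tilde a,\tilde b$ be the entrywise geometric means, and $\bar a,\bar b$ the arithmetic means.

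*Step 1.* By joint concavity, monotonicity and the mass bound,
$$
G(a,b,C_+)+G(a',b',C_-)\le2G(\tilde a,\tilde b,C+\Delta/2)\le2G(\tilde a,\tilde b,C)+\Delta.
$$

*Step 2.* We claim that $G(\tilde a,\tilde b,C)\le G(\bar a,\bar b,C)+\rho\Lambda H^2$. Note that $|\bar a-\tilde a|+|\bar b-\tilde b|=H^2/2$. If $H^2\le\frac12$, the masses stay at least $\frac14$ on the segment between the two pairs, and Lemma 1(iii) gives the claim. Otherwise it follows from $-2\rho\le G\le0$ and $\Lambda\ge4$.

*Step 3.* The dual problem (Chizat et al., 2018) is
$$
G(a,b,C)=\max_{f,g}\ -\tau\sum_ia_ie^{-f_i/\tau}-\tau\sum_jb_je^{-g_j/\tau}-\varepsilon\sum_{ij}a_ib_je^{(f_i+g_j-C_{ij})/\varepsilon}.
$$
At the optimum, the terms of the last sum are the entries of the optimal plan. Write $a=\bar a(1+u)$, $a'=\bar a(1-u)$, and likewise $b,b'$ with $v$. Use the optimal potentials for $(\bar a,\bar b)$, with plan $\Pi$, in both dual problems. This gives
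$$
G(a,b,C)+G(a',b',C)\ge2G(\bar a,\bar b,C)-2\varepsilon\sum_{ij}\Pi_{ij}u_iv_j.
$$
Since $\bar a_iu_i^2\le(\sqrt{a_i}-\sqrt{a_i'})^2$, Lemma 1(iii) yields
$$
2\sum_{ij}\Pi_{ij}u_iv_j\le\Lambda\Big(\sum_i\bar a_iu_i^2+\sum_j\bar b_jv_j^2\Big)\le\Lambda H^2.
$$
Combine the three steps and use $\varepsilon\le\rho$. ∎

## B. Proofs of the main results

### B.1. Proof of Theorem 1

**Construction.** Let $R=\lfloor a_1m^{1/4}\rfloor$, where $a_1$ is a small constant. Put $n=R^2$, $\kappa=1/(6n)$ and $\lambda=1/(2R)$.

The targets are $0,\dots,n$. The two ends have mass $\frac14+\frac32\kappa$ each, and the others have mass $3\kappa$. The sources are two points $\mathsf l,\mathsf r$ of mass $\frac14$, and points $(e,q)$ of mass $\kappa$, for $1\le e\le n$ and $q\in\{-,0,+\}$.

Say that $e$ belongs to group $k=\lceil e/R\rceil$, and put $d_e(t)=(-1)^k\big(t-(2k-1)\lambda\big)$. The allowed pairs and their costs are
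$$
c_t(\mathsf l,0)=c_t(\mathsf r,n)=c_t((e,q),e-1)=1,\qquad c_t((e,\pm),e)=1\pm\lambda,\qquad c_t((e,0),e)=1+d_e(t).
$$
All other pairs cost $3$. Thus $\varphi((e,0),e)=(-1)^k$, and $\varphi$ vanishes elsewhere.

**A likely event.** Let $\mu,\nu$ be the weighted empirical probabilities, and define
$$
z_e=\mu(\mathsf l)+\sum_{e'\le e}\sum_q\mu(e',q)-\sum_{j<e}\nu(j),\qquad\text{so that}\quad\mathbb Ez_e=\tfrac32\kappa.
$$
All weights are at most $2/m$. By symmetrization and Lévy's maximal inequality, the expected uniform error of each weighted distribution function is $O(m^{-1/2})$. So for small $a_1$, with probability at least $0.9$, every $z_e$ and every $\mu(e,q)$ is within $\kappa/8$ of its mean. On this event, $z_e$ exceeds each of the three masses $\mu(e,q)$ and is smaller than the sum of any two.

**The optimal plan on this event.** Fix $t\in((k_0-1)/R,k_0/R)$. For each $e$, the three surcharges $-\lambda,d_e(t),\lambda$ are distinct. Send a total mass $z_e$ from the sources $(e,\cdot)$ to target $e$, in increasing order of surcharge, and send the rest to $e-1$. Send $\mathsf l$ to $0$ and $\mathsf r$ to $n$. This plan has marginals $\mu,\nu$, and it splits only the source with the median surcharge.

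Let $g(0)=0$, and let $g(e)-g(e-1)$ be that median. The increments of $g$ over whole groups alternate between $\pm\frac12$ before group $k_0$, and again after it. Within group $k_0$, $g$ varies by at most $\frac12$. Hence $g$ has oscillation at most $\frac32$.

It follows that $f(x)=\min_j(c_t(x,j)-g(j))$ is attained exactly on the pairs used by our plan. By complementary slackness, this plan is the unique optimum. Since $|f|,|g|<3$, it is also the unique optimum under total variation penalties with $\tau\ge3$.

**Anticoncentration.** The mass sent from $(e,0)$ to $e$ equals $z_e-\mu(e,-)$ in group $k_0$. In the other groups it equals $0$ or $\mu(e,0)$. So on the likely event,
$$
\Pi_t(\varphi)=\pm R\,\mu(\mathsf l)+\Xi,
$$
where $\Xi$ is a fixed linear function of $\nu$ and the masses $\mu(e,q)$.

Condition on everything except the choice between $\mathsf l$ and $\mathsf r$ for the sources that fall in $\{\mathsf l,\mathsf r\}$. With probability tending to one, at least $m/8$ of these sources have the largest weight, which is at least $1/m$. Their contribution to $\mu(\mathsf l)$ is a scaled symmetric binomial variable, whose atoms are $O(m^{-1/2})$. For small $a_2$ and large $m$, the variable $\mu(\mathsf l)$ therefore lies in any given interval of length $a_2m^{-1/2}$ with conditional probability at most $0.1$. Since $Rm^{-1/2}$ has order $m^{-1/4}$, a union bound finishes the proof. ∎

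### B.2. Proof of Theorem 2

We may assume that the sample spaces are finite. To see this, replace the three costs by their conditional expectations on increasing finite product partitions, under the product of the averaged source and target laws. This preserves the hypotheses. For partitions that generate the costs, martingale convergence and dominated convergence give (1) in the limit.

The state of a block is $z=(x,i,r)$. Here $x=(x_1,\dots,x_\ell)$ lists its samples, and its rescaled weights are $w_i=r^2$ and $w_k=1$ for $k\ne i$. Define
$$
\mathsf d(z,z')=\sum_{k=1}^\ell\Big(w_k+w_k'-2\sqrt{w_kw_k'}\ \mathbf 1\{x_k=x_k'\}\Big)\in[0,2\ell].
$$
For configurations of several blocks, $\mathsf d$ is the sum over blocks.

**Lemma 3 (Infimum convolution).** Let $\theta=1/(300\ell)$. If bounded measurable functions $u,v$ satisfy $u(z)+v(z')\le\theta\,\mathsf d(z,z')$ for all configurations $z,z'$, then $\mathbb Ee^u\,\mathbb Ee^v\le1$.

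*Proof.* It suffices to treat one block. Indeed, the one-block statement shows that the functions $\log\int e^u$ and $\log\int e^v$, integrated over the first block, satisfy the hypothesis on the remaining blocks.

Replace $u$ by $\inf_{z'}[\theta\mathsf d(\cdot,z')-v(z')]$, and then replace $v$ in the same way. Both functions increase, and the hypothesis still holds. Each now inherits four properties from $\mathsf d$:

- its oscillation is at most $2\ell\theta\le1$;
- it is $2\theta$-Lipschitz in $r$;
- at $r=1$, it does not depend on $i$;
- at $r=0$, it does not depend on $x_i$.

Let $D(z)=-u(z)-v(z)\ge0$. Fix $(x,i)$, let $\omega$ be the oscillation of $r\mapsto u(x,i,r)$, and put $\bar D=\int_0^1D(x,i,r)\,dr$. The hypothesis gives
$$
u(r')-u(r)\le D(r)+\theta(r-r')^2.
$$
Split $[0,1]$ into $q$ equal intervals, and choose in each a point where $D$ is at most its average. Chain the last inequality through these points, and use the Lipschitz bound at both ends. This gives $\omega\le q\bar D+8\theta/q$.

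If $0<\bar D\le\theta$, take $q=\lceil\sqrt{8\theta/\bar D}\,\rceil$. If $\bar D=0$, let $q\to\infty$. If $\bar D>\theta$, use $\omega\le2\theta$. In all cases $\omega^2\le49\,\theta\bar D$.

Put $u_0(x)=u(x,i,1)$. Then $\mathbb E(u-u_0)^2\le\mathbb E\omega^2$. Since $u(x,i,0)$ does not depend on $x_i$, the Efron–Stein inequality gives
$$
\operatorname{Var}u_0\le\sum_{i=1}^\ell\mathbb E\big(u_0(x)-u(x,i,0)\big)^2\le\ell\,\mathbb E\omega^2.
$$
Therefore $\operatorname{Var}u\le98\,\theta(\ell+1)\,\mathbb ED\le\frac12\mathbb ED$, and the same holds for $v$. Finally, $e^y\le1+y+y^2$ for $y\le1$, so
$$
\log\mathbb Ee^u+\log\mathbb Ee^v\le-\mathbb ED+\operatorname{Var}u+\operatorname{Var}v\le0.\qquad∎
$$

To prove the theorem, view the source batch as the measure $\frac1m\sum_iw_i\delta_{(i,X_i)}$ on a fixed finite set, and do the same for the target batch. Two configurations $z,z'$ then satisfy $H^2=\mathsf d(z,z')/m$. Since $3\rho\Lambda/K=\theta$, Lemma 2 says that
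$$
u=\tfrac mK\big(G(c_+)-G(c)-\Delta\big),\qquad v=\tfrac mK\big(G(c_-)-G(c)\big)
$$
satisfy the hypothesis of Lemma 3. This proves (1). ∎

### B.3. Proof of Theorem 3

Add $3\rho$ to the cost. By Lemma 1(ii), this multiplies all plans by a constant in $[e^{-3},1]$. We may thus assume $0\le c_t\le M+6\rho$ for $|t|\le3\rho$, and use Theorem 2 with $K'=e^6K$.

The function $\psi(t)=\mathbb EG(c_t)$ is concave and $1$-Lipschitz on $(-3\rho,3\rho)$. So $-\psi''$ is a positive measure of mass at most $2$ there. By the weak-type Hardy–Littlewood maximal inequality, all $t\in[0,\rho]$ outside a set $B$ of measure at most $\eta\rho$ satisfy
$$
-\psi''\big([t-2s,t+2s]\big)\le\frac{24\,s}{\eta\rho}\qquad(0<s<\rho).\tag{4}
$$

Fix such a $t$, and let $S=\Pi_t(\varphi)$. Using $\Pi_t$ as a competitor gives $\pm sS\le G(c_t)-G(c_{t\mp s})$. It also shows that $\mathbb ES$ is a supergradient of $\psi$ at $t$.

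Apply (2) to $(c_+,c,c_-)=(c_t,c_{t\mp s},c_{t\mp2s})$, with $\Delta=0$. By Markov's inequality, with probability at least $1-\delta$ and for both signs,
$$
\pm sS\le\psi(t\mp s)-\psi(t\mp2s)+\frac{K'}m\log\frac2\delta.
$$
Together with (4), this gives
$$
|S-\mathbb ES|\le\frac{24\,s}{\eta\rho}+\frac{K'\log(2/\delta)}{ms}.
$$
Choose $s=\sqrt{\eta\rho K'\log(2/\delta)/m}$ if this is smaller than $\rho$. Otherwise the claim follows from $|S|\le1$. ∎

For balanced OT with uniform weights and bounded costs, use McDiarmid's inequality in place of (2). The last term becomes $O(m^{-1/2}/s)$. This gives the rate $m^{-1/4}$ for most $t$, matching Theorem 1.

### B.4. Proof of Theorem 4

We have $|\partial_t^2c_t|\le2L$, so $c_{t+s}+c_{t-s}\le2c_t+2Ls^2$. Optimal plans have mass at most one, so $\psi(t)-Lt^2$ is concave and
$$
G(c_s)\le G(c_0)+sS+Ls^2.\tag{5}
$$

Let $Q_s$ be the law obtained by shifting each $Z_i$ by $sv_i/\sigma$ and each $Z_j'$ by $sv_j'/\sigma$. Then $\mathrm{KL}(Q_s|Q_0)\le ms^2/\sigma^2$ and $\mathbb E_{Q_s}G(c_t)=\psi(t+s)$.

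Apply (1) to $(c_{t+s},c_t,c_{t-s})$. Use the entropy inequality $\mathbb E_Qu\le\log\mathbb Ee^u+\mathrm{KL}(Q|Q_0)$, with $Q_{-s}$ for the first factor and $Q_s$ for the second. We obtain
$$
2\psi(t)-\psi(t-s)-\psi(t+s)\le2Ls^2+2Ks^2/\sigma^2=\Gamma s^2.
$$
So $\psi(t)+\Gamma t^2/2$ is convex. Together with the concavity above, this shows that $\psi'$ exists and is $\Gamma$-Lipschitz. Taking expectations in (5) gives $\mathbb ES=\psi'(0)$.

For real $s$, apply (5) at $-s$, and apply (2) to $(c_0,c_{-s},c_{-2s})$:
$$
\frac Km\log\mathbb Ee^{msS/K}\le\psi(-s)-\psi(-2s)+3Ls^2\le s\,\mathbb ES+3\Gamma s^2.
$$
Take $s=K\lambda/m$. ∎

### B.5. Proof of Theorem 5

In this proof, $C$ denotes constants independent of $N$ and $\varepsilon$.

**Reduction to values.** By Lemma 1(ii), we may give every sample weight $1/(2N)$ and assume $c_t\ge0$ on $\Omega\times\Omega'$ for $t\in[-1,2]$. This changes the plans by deterministic factors bounded above and below. Put
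$$
F(t)=2N\,G(c_t),\qquad s=N^{-1/2},\qquad T(t)=\frac{F(t+s)-F(t)}s.
$$
The function $F$ is concave and $CN$-Lipschitz, and $2NS(t)$ is a supergradient at $t$. Hence $\int_0^1|2NS-T|\,dt\le CNs$. For (a), it therefore suffices to prove
$$
\operatorname{Av}\int_0^1\mathbb E|T-\mathbb ET|\,dt\le C\sqrt N(\log N)^{3/2}.\tag{6}
$$
This involves only values, so we may take $\varepsilon>0$. By independence,
$$
\mathbb E|T-\mathbb ET|\le\mathbb E|T-\mathbb E_XT|+\mathbb E|T-\mathbb E_YT|.
$$
The two terms are symmetric, so we fix the target batch and bound the first.

We use three consequences of Lemma 1(iii).

1. Deleting one or two source points changes $F$ by at most $C$.
2. With the other points fixed, the second difference $F(x,x')-F(x)-F(x')+F(\varnothing)$ for adding two source points is nonnegative.
3. For a large constant $C_0$, the function $W=\frac{C_0}2(\sum_i\|x_i\|^2+Nt^2)-F$ is jointly convex in $(x_1,\dots,x_m,t)$, and $D^2_{x_i}W\succeq I$.

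For the third, recall that $F$ is concave in the cost matrix. Its gradient $2N\Pi$ has bounded row sums, and $c_t$ has bounded second derivatives in $(x,t)$.

**Martingale increments.** Condition on $X_1,\dots,X_{m-n}$, and write $\mathbb E_n$ for the expectation over the last $n$ points. Define
$$
u_n(x)=\mathbb E_n[\partial_tF\mid X_{m-n+1}=x],\qquad H_n=\mathbb E_n\,\partial_t^2W.
$$
For $n\ge2$, let $J_n(x,x')\ge0$ be the second difference above, with the other $n-2$ free points averaged out. Put $\kappa_n=\iint J_n\,d\alpha\,d\alpha$, and set $J_1=\kappa_1=0$.

**Lemma 4 (Increments and curvature).** For every measurable $E\subset\Omega$,
$$
\Big(\int_E\big(u_n-\textstyle\int u_n\,d\alpha\big)\,d\alpha\Big)^2\le\alpha(E)\,H_n\,\big(C/n+2\kappa_n\big).
$$

*Proof.* Let $p$ be the density of $\alpha$, and let $w(x)=\mathbb E_n[W\mid X_{m-n+1}=x]$. This function is smooth of class $C^2$, strongly convex and $C$-Lipschitz. For $V\in C_c^\infty(\Omega;\mathbb R^d)$, set
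$$
a_V=-\frac{\operatorname{div}V}p,\qquad \mathcal D(V)=\int\frac{V^\top D^2w\,V}{p}\,dx.
$$
Evaluate $D^2W\succeq0$ in the direction that moves $t$ by $\vartheta$ and each free point $X_i$ by $V(X_i)/p(X_i)$. Take expectations and integrate by parts. With inner products in $L^2(\alpha)$, we get
$$
\vartheta^2H_n-2n\vartheta\langle u_n,a_V\rangle+n\mathcal D(V)-n(n-1)\langle a_V,J_na_V\rangle\ge0.\tag{7}
$$

The Brascamp–Lieb inequality states that the probability measure $\gamma\propto e^{-w}$ on the convex set $\Omega$ satisfies
$$
\operatorname{Var}_\gamma h\le\int\nabla h^\top(D^2w)^{-1}\nabla h\,d\gamma\qquad(h\in H^1(\Omega)).
$$
The density $d\gamma/d\alpha$ is bounded above and below. So the same inequality holds for $\alpha$, with a factor $C$.

Suppose that $h\in L^2(\alpha)$ satisfies $\langle h,a_V\rangle\le1$ whenever $\mathcal D(V)\le1$. By the Riesz representation theorem, $h\in H^1(\Omega)$ and $\int\nabla h^\top(D^2w)^{-1}\nabla h\,d\alpha\le1$. Hence $\operatorname{Var}_\alpha h\le C$. By the bipolar theorem, every centered $a\in L^2(\alpha)$ is therefore a limit of functions $a_V$ with $\mathcal D(V)\le C\|a\|^2$.

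Pass to this limit in (7) and take the discriminant:
$$
\langle u_n,a\rangle^2\le H_n\Big(\frac Cn\|a\|^2-\frac{n-1}n\langle a,J_na\rangle\Big).
$$
Now take $a=\mathbf1_E-\alpha(E)$. Then $\|a\|^2\le\alpha(E)$, and $J_n\ge0$ implies $-\langle a,J_na\rangle\le2\alpha(E)\kappa_n$. ∎

**Proof of (a).** Denote averages over $[t,t+s]$ by a tilde. When $X_{m-n+1}$ is revealed, the Doob martingale of $T(t)$ has increment
$$
\xi_n=\tilde u_n(X_{m-n+1})-\int\tilde u_n\,d\alpha.
$$
By Cauchy–Schwarz, Lemma 4 also holds with tildes. Apply it to the upper and lower level sets of $\tilde u_n$. With $b_n=\tilde H_n(C/n+2\tilde\kappa_n)$, the conditional probability of $|\xi_n|>y$ is at most $2b_n/y^2$. Moreover $|\xi_n|\le C/s$. Integrating the tail gives $\mathbb E_n\xi_n^2\le1+Cb_n\log N$.

The predictable variation $\mathcal V=\sum_n\mathbb E_n\xi_n^2$ therefore satisfies
$$
\mathcal V\le2N+C\log N\cdot\max_n\tilde H_n\cdot\Big(\log N+\sum_n\tilde\kappa_n\Big).\tag{8}
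$$
We bound the mean of each of the last two factors.

First, $\tilde H_n=\mathbb E_n\tilde H$, where
$$
\tilde H=\frac{\partial_tW(t+s)-\partial_tW(t)}s\in[0,CN^{3/2}].
$$
Integrating Doob's weak maximal inequality gives $\mathbb E\max_n\tilde H_n\le N+C\log N\cdot\mathbb E\tilde H$. Also $\int_0^1\tilde H\,dt\le CN$.

Second, let $\bar F_m$ be the expected value of $F$ with $m$ source points. For $n\ge2$, we have $\mathbb E\kappa_n=k_m:=\bar F_m-2\bar F_{m-1}+\bar F_{m-2}$. These second differences telescope:
$$
\sum_{N<m\le2N}k_m\le C.\tag{9}
$$
Hence $\operatorname{Av}\,\mathbb E\sum_n\tilde\kappa_n\le C$. This is where the average over batch sizes is used.

The $L^1$ norm of a centered martingale is at most a universal constant times $\mathbb E\sqrt{\mathcal V}$ (Burkholder, 1973). Applying Cauchy–Schwarz to (8), jointly over the samples, the sizes and $t$, proves (6).

**Proof of (b).** The integration in $t$ was used only to bound $|2NS-T|$ and $\tilde H$. At $t=0$, concavity gives $|2NS-T|\le Z/s$ and $\tilde H\le C_0N+Z/s^2$, where
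$$
Z=F(0)+F(s)-F(-s)-F(2s).
$$
It remains to show that $\operatorname{Av}\,\mathbb EZ\le CNs^2$, and we may assume that $N$ is large.

Let $a=-\operatorname{div}(pv)/p$, which is bounded and centered. For small $t$, we have $c_t(x,y)=c(x+tv(x),y)+O(t^2)$. The law of $X+tv(X)$ is within $O(t^2)$ of $\alpha_t=(1+ta)\alpha$ in total variation. Therefore
$$
\mathbb EF(t)=\Phi_m(t)+O(Nt^2),
$$
where $\Phi_m(t)$ is the expected value of $F$ for the cost $c$ and the source law $\alpha_t$.

Let $J^t\ge0$ be the second difference kernel averaged under $\alpha_t$, and let $k_m^t$ be its mean under $\alpha_t\otimes\alpha_t$. Differentiating the polynomial $\Phi_m$ twice gives
$$
\Phi_m''(t)=m(m-1)\langle a,J^ta\rangle\ge-CN^2k_m^t.
$$
The bound (9) holds for every source law on $\Omega$, so $\operatorname{Av}\Phi_m''\ge-CN$. Integrating twice on $[-s,2s]$ gives $\operatorname{Av}\,\mathbb EZ\le CNs^2$. ∎
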